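# Can the Augmented Lagrangian Convexify Globally without Changing the Policy?

Claude

*Autonomous unpublished manuscript*

## Abstract

In diffusion-based safe reinforcement learning (RL), actions are drawn from a Boltzmann policy whose energy is a Lagrangian. The main theorem of Cheng et al. (2026) states that augmenting this energy adds the curvature $\rho\nabla Q_c\nabla Q_c^\top$ near the constraint boundary, up to a remainder of either sign, and leaves the optimal policy unchanged. We show that the invariance claim fails in general, and that no deterministic energy can have both properties. We then prove a stronger theorem for a **randomized augmented Lagrangian**. It adds the same curvature at every action with a positive semidefinite remainder, and it preserves the policy and the objective exactly, at every multiplier and temperature. Its mean remainder is $O\big(B\sqrt{\rho\beta(m+\log(1/\beta))}\big)$ at low temperature $\beta$, where $m$ is the action dimension and $B$ bounds the Hessian of the cost critic. For $m\ge2$ we prove matching lower bounds for all smooth policy-preserving augmentations. Under a nondegeneracy condition, the best possible remainder for each fixed critic is $(B_\perp+o(1))\sqrt{\rho\beta\log(1/\beta)}$, where $B_\perp$ is the largest absolute second derivative of the critic tangent to its level sets.

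## 1. Introduction

Safe RL maximizes reward under a budget on expected cost (Altman, 1999). With entropy regularization, the policy update targets a Boltzmann distribution built from the reward critic $Q$ and the cost critic $Q_c$. A diffusion model can represent this distribution, but its denoising dynamics can be unstable when the energy is nonconvex. Two families of methods add curvature to an energy: *augmented Lagrangian* methods and *auxiliary-variable* methods.

**Table 1.** Ways to add the curvature $\rho\nabla Q_c\nabla Q_c^\top$. Here $h$ is the budget, $|\nabla Q_c|\le G$ and $\|\nabla^2Q_c\|\le B$.

| Method | Remainder $\succeq0$ everywhere | Size of remainder | Policy preserved |
|---|---|---|---|
| Cheng et al. (2026) | no | $\rho B\lvert Q_c-h\rvert$ on the active branch | not in general |
| Gaussian variable on the cost | no | unbounded, of either sign | yes |
| Gaussian variable on the action | yes | $\rho G^2$ | yes |
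| **This paper** | **yes** | **mean $\tilde O(B\sqrt{\rho\beta m})$** | **yes** |

**Augmented Lagrangian Methods.** A quadratic penalty makes the Lagrangian locally convex at a nondegenerate constrained minimizer without moving that minimizer (Debreu, 1952; Hestenes, 1969; Powell, 1969). Cheng et al. (2026) use this penalty in a diffusion policy, which they call Augmented Lagrangian-Guided Diffusion (ALGD). Their Theorem 3.2 is the result we improve. The difficulty is that a Boltzmann policy depends on the energy at every action, so preserving a minimizer does not preserve the policy.

**Auxiliary-Variable Methods.** Conditioning on a Gaussian observation adds a constant matrix to the Hessian, and averaging over the observation restores the original distribution. This underlies the Hubbard–Stratonovich transform (Hubbard, 1959; Bauerschmidt & Bodineau, 2019; Koehler et al., 2022) and the proximal sampler (Lee et al., 2021; Chen et al., 2022). Umbrella sampling and its extended-variable forms apply the same device to a nonlinear coordinate (Torrie & Valleau, 1977; Maragliano & Vanden-Eijnden, 2006). In that case the added Hessian contains a term of uncontrolled sign.

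We combine the two families. The paper has three contributions.

1. We determine exactly when ALGD preserves the policy, and show that randomization is necessary (Proposition 3.1).
2. We construct an augmentation with a global curvature gain and exact invariance (Theorem 3.2). It yields strongly convex energies and contractive denoising at all noise levels (Corollary 3.3).
3. We determine the smallest possible remainder, with the exact leading constant at low temperature and the minimax order in all parameters (Theorem 3.4).

## 2. Preliminaries

**Notation.** The action set $\mathcal A\subset\mathbb R^m$ is compact and convex, with nonempty interior. As in Theorem 3.2 of Cheng et al., the critics are held fixed. We work at one state and omit it from the notation. We assume $Q,Q_c\in C^2(\mathcal A)$, put $g=Q_c-h$, and fix $G,B>0$ with $|\nabla g|\le G$ and $\|\nabla^2g\|\le B$ in operator norm. For a penalty $\rho>0$ and a temperature $\beta>0$, write
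$$
M_\rho(a)=\rho\,\nabla g(a)\nabla g(a)^\top,\qquad \Gamma=\frac{G^2}{B}\sqrt{\frac\rho\beta}.
$$

**Diffusion Model.** Let $\sigma(\tau)$, $0\le\tau\le K$, be a smooth, strictly increasing noise scale with $\sigma(0)=0$. A policy $\pi$ has noisy marginals $\pi^\tau=\pi*\mathcal N(0,\sigma^2(\tau)I)$ and score $\phi(\cdot,\tau)=\nabla\log\pi^\tau$. It is recovered from $\pi^K$ by solving
$$
da^\tau=-(\sigma^2)'(\tau)\,\phi(a^\tau,\tau)\,d\tau+\sqrt{(\sigma^2)'(\tau)}\,dW^\tau \tag{1}
$$
backward in time, where $W$ is a reverse-time Brownian motion (Song et al., 2021).

**Problem Formulation.** For $\lambda\ge0$, the Lagrangian is $\mathcal L=-Q+\lambda g$. Its Boltzmann policy $\pi_\lambda=e^{-\mathcal L/\beta}/Z$ on $\mathcal A$ minimizes $\mathbb E_\pi[\mathcal L+\beta\log\pi]$. At an optimal multiplier $\lambda^*$ it is the optimal policy $\pi^*$. ALGD uses the energy
$$
\mathcal L_A=-Q+\frac{[\lambda+\rho g]_+^2-\lambda^2}{2\rho},
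$$
with Boltzmann policy $\pi_A$. Theorem 3.2 of Cheng et al. makes two assertions:

- **(a)** Near the constraint boundary, $\nabla^2\mathcal L_A=\nabla^2\mathcal L+M_\rho+O(|g|)$.
- **(b)** At $\lambda^*$, we have $\pi_A=\pi^*$ and $\min_\pi\mathbb E_\pi\mathcal L_A=\min_\pi\mathbb E_\pi\mathcal L$.

This statement has three limitations.

**(L1)** Assertion (a) is confined to the active branch $\lambda+\rho g>0$.

**(L2)** Its remainder is $\rho g\nabla^2g$, which can be negative definite and does not shrink with $\beta$.

**(L3)** The proof of (b) uses $\lambda^*g(a)=0$ for each sampled action. Complementary slackness gives this identity only in expectation.

> *Can the curvature $M_\rho$ be added at every action with no change in the policy, and how small can the remainder be?*

## 3. Method

We first explain why the energy must be random. We then give the construction, prove that its remainder is optimal, and describe a sampler.

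### 3.1 When Convexification Meets Invariance

**Proposition 3.1 (Deterministic energies).**

(a) *A continuous energy has Boltzmann policy $\pi_\lambda$ if and only if it equals $\mathcal L$ plus a constant. In particular, $\pi_A=\pi_\lambda$ if and only if either $g$ is constant, or $\lambda=0$ and $g\le0$ on all of $\mathcal A$.*

(b) *Consider the one-decision problem with $\mathcal A=[-2,2]$, $Q(a)=a-(a^2-1)^2$, $Q_c(a)=a+2$ and $h=2$. Then $\lambda^*=1$ for every $\beta$. At this multiplier and for every $\rho>0$, the energy $\mathcal L_A$ is nonconvex, $\min\mathcal L_A>\min\mathcal L$, and $\mathrm{TV}(\pi_A,\pi^*)\to1$ as $\beta\to0$.*

The proof is in Appendix C.1. We therefore let the added energy depend on an auxiliary variable.

**Definition.** An *invariant augmentation* is a jointly measurable family $\psi_\omega\in C^2(\mathcal A)$, indexed by a $\sigma$-finite measure space $(\Omega,\nu)$, such that
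$$
P_a(d\omega):=e^{-\psi_\omega(a)/\beta}\,\nu(d\omega)\quad\text{is a probability measure for every }a\in\mathcal A. \tag{2}
$$
Write $\mathbb E_a$ for expectation under $P_a$. The family *adds a matrix field $M\succeq0$ with tolerance $\varepsilon$* if, for all $a$ and $\omega$,
$$
\nabla^2\psi_\omega(a)\succeq M(a),\qquad \mathbb E_a\nabla^2\psi_\omega(a)\preceq M(a)+\varepsilon I. \tag{3}
$$
Let $\varepsilon^*(M)$ be the infimum of the attainable tolerances.

Put $\mathcal L_\omega=\mathcal L+\psi_\omega$, and let $\pi_\omega$ be its Boltzmann policy. By (2) and Bayes' rule,
$$
\pi_\lambda=\int\pi_\omega\,P(d\omega),\qquad P=\int P_a\,\pi_\lambda(a)\,da. \tag{4}
$$
Conversely, every pointwise representation of $\pi_\lambda$ as a mixture of positive $C^2$ densities has this form: take $\nu=P$ and $\psi_\omega=-\beta\log(\pi_\omega/\pi_\lambda)$. Our lower bounds therefore cover all such representations.

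> **Why must the remainder be small?** A strong isotropic penalty dominates any bounded field $M$, but it also restricts movement in directions that needed no correction. The second inequality in (3) limits this effect. It bounds the covariance of the random guidance $\nabla\mathcal L_\omega(a)$ by $\beta(M+\varepsilon I)$ (Lemma C.1), and it controls the convergence of the sampler (Theorem 3.6).

### 3.2 Globally Convexified Energy Landscape

Set
$$
u=\sqrt{\rho/\beta}\;g,\qquad b=B\sqrt{\rho/\beta},\qquad k=\sqrt{2\log(1+\Gamma)},\qquad \alpha=b(k+1).
$$
Define a smoothed hinge $\eta$ by $\eta(0)=\eta'(0)=0$ and $\eta''(x)=\big[1-\big||x|-k-1\big|\big]_+$. For $(z,x)\in\mathbb R^m\times\mathbb R$, let
$$
F(z,x)=\frac{x^2}{2}+\frac\alpha2|z|^2+2\big(\eta(x)+b|z|^2\big)^2. \tag{5}
$$
For $\omega=(y,\xi)\in\mathbb R^m\times\mathbb R$, the **randomized augmented Lagrangian** is
$$
\mathcal L_\omega(a)=\mathcal L(a)+\beta F\big(a-y,\;u(a)-\xi\big). \tag{6}
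$$
The reference measure $\nu$ is Lebesgue measure divided by $\int e^{-F}$.

Up to a constant, the first term of (5) turns $\mathcal L$ into $-Q+\mu g+\frac\rho2g^2$. This is the active branch of $\mathcal L_A$ at the random multiplier $\mu=\lambda-\sqrt{\rho\beta}\,\xi$. The second term is a weak proximal penalty, as in the proximal method of multipliers (Rockafellar, 1976). The third term strengthens that penalty when the residual $|u(a)-\xi|$ is large.

**Theorem 3.2.** *For all $C^2$ critics and all $\lambda\ge0$ and $\rho,\beta>0$, the energy (6) has the following properties.*

(a) ***(Global curvature gain.)*** *For every $a\in\mathcal A$ and every $\omega$,*
$$
\nabla^2\mathcal L_\omega(a)=\nabla^2\mathcal L(a)+\boxed{\rho\,\nabla Q_c(a)\nabla Q_c(a)^\top}+R_\omega(a),\qquad R_\omega(a)\succeq0.
$$
*Moreover, $\mathbb E_aR_\omega(a)\preceq\varepsilon_0I$, where*
$$
\varepsilon_0=B\sqrt{\rho\beta}\,\Big(\sqrt{2\log(1+\Gamma)}+27\sqrt m\Big). \tag{7}
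$$

(b) ***(Exactly invariant policy and objective.)*** *The augmentation is invariant. Hence (4) holds, and $\pi_\lambda^\tau=\int\pi_\omega^\tau\,P(d\omega)$ at every noise level. Furthermore,*
$$
\min_\Pi\mathbb E_\Pi[\mathcal L_\omega(a)]=\min_\pi\mathbb E_\pi[\mathcal L],\qquad
\min_\Pi\mathbb E_\Pi[\mathcal L_\omega(a)+\beta\log\Pi]=\min_\pi\mathbb E_\pi[\mathcal L+\beta\log\pi].
$$
*Here $\Pi$ ranges over joint laws of $(a,\omega)$, with densities in the second identity taken relative to $da\otimes\nu$. The minimizer in that identity has action marginal $\pi_\lambda$.*

The proof is in Appendix C.2. A rank-one term cannot remove negative curvature orthogonal to $\nabla g$. The same construction handles those directions if $\alpha$ is increased.

**Corollary 3.3 (Strong convexity and stable denoising).** *Fix $\kappa>0$. Let $\kappa_\rho$ be the minimum over $\mathcal A$ of the least eigenvalue of $\nabla^2\mathcal L+M_\rho$, and put $\iota=[\kappa-\kappa_\rho]_+$. Replace $\alpha$ by $\alpha+\iota/\beta$. Then Theorem 3.2 holds with $\varepsilon_0+\iota$ in place of $\varepsilon_0$, and every $\mathcal L_\omega$ is $\kappa$-strongly convex on $\mathcal A$.*

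*For every $\omega$ and $\tau>0$, the score $\phi_\omega$ of $\pi_\omega$ satisfies*
$$
-\frac{I}{\sigma^2(\tau)}\preceq\nabla\phi_\omega(\cdot,\tau)\preceq-\frac{I}{\sigma^2(\tau)+\beta/\kappa}\qquad\text{on }\mathbb R^m.
$$
*Two solutions of (1) with this score and the same noise satisfy*
$$
|a^\tau-\tilde a^\tau|\le\frac{\beta+\kappa\sigma^2(\tau)}{\beta+\kappa\sigma^2(K)}\,|a^K-\tilde a^K|.
$$

The isotropic term is optimal to within $\varepsilon_0$. Indeed, averaging $\nabla^2\mathcal L_\omega\succeq\kappa I$ under $P_a$ shows that any augmentation adding $M_\rho$ and achieving this convexity has tolerance at least $\iota$.

> **What does randomization provide?** The curvature gain holds on the whole action set, which resolves (L1). The remainder is never negative and its mean vanishes with $\beta$, which resolves (L2). The mixture (4) is exactly the Lagrangian policy at every state and multiplier, so rewards, costs and dual gradients are unchanged. This resolves (L3).

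### 3.3 Optimality of the Remainder

For $m\ge2$, define
$$
B_\perp=\max\big\{|v^\top\nabla^2g(a)\,v|\;:\;a\in\mathcal A,\ |v|=1,\ v^\top\nabla g(a)=0\big\}.
$$

**Theorem 3.4.** *Let $m\ge2$.*

(a) ***(Exact constant for each critic.)*** *Fix $\mathcal A$, $g$ and $\rho$. Suppose the maximum defining $B_\perp$ is attained at a point with $\nabla g\neq0$. Then*
$$
\lim_{\beta\to0}\frac{\varepsilon^*(M_\rho)}{\sqrt{\rho\beta\log(1/\beta)}}=B_\perp.
$$

(b) ***(Minimax order.)*** *For all $G,B,\rho,\beta>0$,*
$$
\sup_{\mathcal A,\,g}\ \varepsilon^*(M_\rho)\;\asymp\;\min\Big\{\rho G^2,\ B\sqrt{\rho\beta\big(m+\log(1+\Gamma)\big)}\Big\}.
$$
*The supremum is over action sets in $\mathbb R^m$ and critics with $|\nabla g|\le G$ and $\|\nabla^2g\|\le B$. The implied constants are absolute.*

The proof is in Appendix C.3. In (b), the first term is attained by an isotropic Gaussian variable and the second by (6). Thus both the logarithm and the factor $\sqrt m$ in (7) are necessary.

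The lower bound also gives the sharp order for general curvature fields.

**Corollary 3.5 (General fields).** *Let $\Lambda>0$. If $M\succeq0$ is $\Lambda$-Lipschitz on $\mathcal A$ in operator norm, then*
$$
\varepsilon^*(M)\le3(\Lambda^2m\beta)^{1/3}.
$$
*For every $m\ge2$ and $\Lambda,\beta>0$, some such field on a ball has $\varepsilon^*(M)\ge(\Lambda^2m\beta)^{1/3}/80$.*

The proof is in Appendix C.4. For $C^3$ critics one may take $M=[\kappa I-\nabla^2\mathcal L]_+$, the positive part of the matrix. This field is Lipschitz because projection onto the positive semidefinite cone is nonexpansive in Frobenius norm. Every resulting energy is $\kappa$-strongly convex, and the mean added curvature exceeds the pointwise deficit $M$ by only $O(\beta^{1/3})$.

### 3.4 Sampling Algorithm and Discrepancy Analysis

The mixing law $P$ depends on $\pi_\lambda$, but a Gibbs sampler avoids computing it. Use the parameters of Corollary 3.3.

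**Algorithm 1.** Draw $a_0$ uniformly from $\mathcal A$. For $j=0,\dots,n-1$:

1. Draw $(z,x)$ from the density proportional to $e^{-F}$.
2. Set $\omega=(a_j-z,\ u(a_j)-x)$.
3. Draw $a_{j+1}$ from $\pi_\omega$, for example by denoising with $\phi_\omega$.

Both distributions sampled in the loop are strongly log-concave.

Let $H=M_\rho+(\varepsilon_0+\iota)I$, and let $C$ be the least constant such that
$$
\operatorname{Var}_{\pi_\lambda}f\le C\beta\,\mathbb E_{\pi_\lambda}\big[\nabla f^\top H^{-1}\nabla f\big]\qquad\text{for all }f\in C^1(\mathcal A). \tag{8}
$$
This constant is finite because $\pi_\lambda$ is bounded above and below on a convex body, and so satisfies a Poincaré inequality.

**Theorem 3.6.** *With exact draws, the law $\pi_{(n)}$ of $a_n$ satisfies*
$$
D_{\mathrm{KL}}\big(\pi_\lambda\,\|\,\pi_{(n)}\big)\le\exp\Big(\frac{2(\max\mathcal L-\min\mathcal L)}{\beta}-\frac{2n}{1+C}\Big).
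$$
*If Step 3 has total variation error at most $\delta$ for every $\omega$, the output law is within $n\delta$ of $\pi_{(n)}$ in total variation.*

The proof, in Appendix C.5, applies a known Cramér–Rao argument to Theorem 3.2. At $\lambda^*$, the bound gives convergence to $\pi^*$ itself. In contrast, Theorem 3.3 of Cheng et al. contains the term $2D_{\mathrm{KL}}(\pi^*\|\pi_A)$, which remains positive at $\lambda^*$ outside the cases of Proposition 3.1(a).

## 4. Worked Examples

*Question 1: Does the construction repair the counterexample?* **Yes.** In Proposition 3.1(b), $\mathcal L''=12a^2-4$ and $g'=1$. For $\rho>4$, every $\mathcal L_\omega$ is $(\rho-4)$-strongly convex, and the mixture of their policies is exactly the bimodal policy $\pi^*$.

*Question 2: Would a random function of the cost alone suffice?* **No.** Take the control-effort cost $g(a)=|a|^2/2-h$ on the unit ball, with $m\ge2$. A function $\psi_\omega$ of $g$ is radial. If $\nabla^2\psi_\omega\succeq\rho aa^\top$, then $\psi_\omega(a)>\psi_\omega(0)$ for $a\ne0$. So $P_a$ and $P_0$ cannot both have mass one.

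*Question 3: How do the remainders compare for this cost?* The ALGD remainder is $\rho g(a)I$, which is negative definite at every strictly safe action on the active branch. An isotropic Gaussian variable has tolerance at least $\rho$. Here $B=B_\perp=1$, so (6) has tolerance $(1+o(1))\sqrt{\rho\beta\log(1/\beta)}$. By Theorem 3.4(a), this is optimal including the constant.

## 5. Conclusion

A deterministic energy cannot gain curvature and keep its Boltzmann policy. A randomized energy can gain the full augmented Lagrangian curvature at every action while preserving the policy and objective exactly. We have determined the smallest remainder with which this is possible. Appendix B states the limitations.

## Impact Statement

This work is theoretical. It preserves constraints on expected cost and does not certify the safety of individual actions.

## Appendix Overview

Appendix A discusses further related work, and Appendix B states the limitations. Appendix C gives the proofs in the order of the main text.

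## A. Further Related Work

**Constraints in expectation.** Chamon et al. (2024) and Hadou et al. (2026) sample the Boltzmann law of the ordinary Lagrangian while updating its multiplier. Lu et al. (2026) study last-iterate convergence of augmented Lagrangian methods for constrained MDPs. Liu et al. (2026) show that inserting sampled constraints into an augmented multiplier can shift the equilibria of primal–dual dynamics. That effect is related to Proposition 3.1, although it concerns KKT points and not Boltzmann laws.

**Mixtures and borrowed ideas.** The mixture identity (4) is classical. Buchholz et al. (2026) decompose one-dimensional potentials into strongly log-concave components. Wang et al. (2026) combine a Hubbard–Stratonovich variable with a denoiser.

Our construction uses the weak convexity of a Lipschitz convex function composed with a smooth map (Drusvyatskiy & Paquette, 2019). The upper bound in Corollary 3.5 borrows the cubic penalty of Nesterov & Polyak (2006). The use of the Cramér–Rao inequality to analyze two-stage Gibbs samplers is described in arXiv:2612.42881. The resulting contraction for a Gaussian variable is due to Chen et al. (2022).

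To our knowledge, the coupled penalty (5), its two-sided curvature bound, and the matching lower bounds are new.

## B. Limitations and Future Directions

Our positive results concern (6), not the deterministic energy $\mathcal L_A$. Proposition 3.1 shows that a change of energy is unavoidable. The remainder is nonnegative for every $\omega$, while its upper bound is in expectation.

The constant $C$ in (8) can be exponentially large in $1/\beta$ for a multimodal policy. We therefore claim no general polynomial-time sampler. We do not analyze critic learning, network training or dual updates, and we report no experiments. The lower bounds require $m\ge2$.

## C. Theoretical Analysis

### C.1 Proof of Proposition 3.1

**(a)** Two continuous Boltzmann densities agree exactly when their energies differ by a constant. We have $\mathcal L_A-\mathcal L=\Phi(g)$, where $\Phi(0)=0$ and $\Phi'(t)=\max\{\rho t,-\lambda\}$. If $g$ is not constant, then $g(\mathcal A)$ is a nondegenerate interval. The derivative $\Phi'$ vanishes on that interval exactly when $\lambda=0$ and the interval lies in $(-\infty,0]$.

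**(b)** At $\lambda=1$ we have $\mathcal L=(a^2-1)^2$ and $g=a$. Symmetry gives $\mathbb E_{\pi_1}g=0$, so $(\pi_1,1)$ is a saddle point.

The function $\Phi$ is positive away from $0$, and $\mathcal L(0)=1$. Hence $\min\mathcal L_A>0=\min\mathcal L$.

If $\rho<4$, then $\mathcal L_A''(0)=\rho-4<0$. If $\rho\ge4$, then $\mathcal L_A''(-1/2)=-1$. Thus $\mathcal L_A$ is nonconvex.

Finally, $\mathcal L_A'(\pm1)=\Phi'(\pm1)\ne0$. The minimizers of $\mathcal L_A$ and of $\mathcal L$ therefore form disjoint compact sets. As $\beta\to0$, each Boltzmann law gives mass tending to one to any neighborhood of its minimizers. So the total variation distance tends to one. ∎

### C.2 Proof of Theorem 3.2 and Corollary 3.3

By definition, $\|\nabla^2u\|\le b$, $|\nabla u|^2\le\Gamma b$ and $M_\rho=\beta\nabla u\nabla u^\top$. The function $\eta$ is even, convex and $C^2$, and it vanishes on $[-k,k]$. It satisfies
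$$
|\eta'|\le1,\qquad 0\le\eta''\le1,\qquad \eta(x)\ge[\,|x|-k-1\,]_+,\qquad \eta\le1\ \text{ on }\operatorname{supp}\eta''.
$$

**Step 1: Invariance.** For fixed $a$, the map $(y,\xi)\mapsto(z,x)=(a-y,\,u(a)-\xi)$ preserves Lebesgue measure. Hence (2) holds, and under every $P_a$ the pair $(z,x)$ has density proportional to $e^{-F}$.

The joint density $e^{-\mathcal L_\omega(a)/\beta}/Z$ has action marginal $\pi_\lambda$ and conditional law $\pi_\omega$. This gives (4), and convolution gives the identity at each noise level.

By the Gibbs variational principle, both regularized minima equal $-\beta\log Z$, and this joint density is the minimizer. The unregularized minima agree because $F\ge0=F(0,0)$ implies $\min_\omega\mathcal L_\omega(a)=\mathcal L(a)$. This proves (b).

**Step 2: The remainder is nonnegative.** Fix $\omega$, and regard $S=\eta(x)+b|z|^2$ as a function of $a$. Then
$$
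\nabla^2S=\eta''\nabla u\nabla u^\top+\eta'\nabla^2u+2bI\succeq bI.
$$
Since $S\ge\eta(x)\ge0$, we get $\nabla^2(2S^2)=4\nabla S\nabla S^\top+4S\nabla^2S\succeq4b\eta(x)I$. Therefore
$$
\frac{R_\omega}{\beta}=x\nabla^2u+\alpha I+\nabla^2(2S^2)\succeq b\big(-|x|+k+1+4\eta(x)\big)I\succeq0.
$$

**Step 3: Moments.** For each $z$, the function $F(z,x)-x^2/2$ is nondecreasing in $|x|$. The marginal density of $x$ is therefore a standard Gaussian density times a nonincreasing function of $|x|$. Thus $|x|$ is stochastically dominated by the modulus of a standard Gaussian, and
$$
\mathbb E\eta(x)\le\mathbb E|x|\le1,\qquad \mathbb P(|x|>k)\le e^{-k^2/2}=\frac1{1+\Gamma}.
$$

Put $w=b|z|^2$. Since $\nabla_zF=(\alpha+8bS)z$, integration by parts in $z$ gives
$$
m=\mathbb E[z^\top\nabla_zF\mid x]\ge8\,\mathbb E[w^2\mid x].
$$
Hence $\mathbb E[w\mid x]\le\sqrt{m/8}$.

**Step 4: The mean remainder.** The function $F$ is even in $x$ and radial in $z$. So $\partial_xF$ and $\partial_x\nabla_zF$ have mean zero, and the chain rule gives
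$$
\frac{\mathbb E_aR_\omega}{\beta}=\mathbb E\nabla_z^2F+\big(\mathbb E\partial_x^2F-1\big)\nabla u\nabla u^\top.
$$
By Step 3,
$$
\mathbb E\nabla_z^2F=\Big(\alpha+8b\,\mathbb ES+\frac{16b}{m}\,\mathbb Ew\Big)I\preceq\big(\alpha+8b+24b\sqrt{m/8}\big)I,
$$
$$
\mathbb E\partial_x^2F-1=\mathbb E\big[4\eta'^2+4(\eta+w)\eta''\big]\le\frac{8+\sqrt{2m}}{1+\Gamma}.
$$
Using $|\nabla u|^2\le\Gamma b$, we obtain
$$
\mathbb E_aR_\omega\preceq\beta\big(\alpha+16b+10b\sqrt m\big)I. \tag{9}
$$
Substituting $\alpha=b(k+1)$ and $\beta b=B\sqrt{\rho\beta}$ proves (7). ∎

**Proof of Corollary 3.3.** Steps 1, 3 and 4 hold for any $\alpha\ge0$. After increasing $\alpha$ by $\iota/\beta$, Step 2 gives $R_\omega\succeq\iota I$, and (9) gives tolerance $\varepsilon_0+\iota$. Thus $\nabla^2\mathcal L_\omega\succeq\kappa I$.

Differentiating the Gaussian convolution twice gives
$$
\nabla\phi_\omega=-\sigma^{-2}I+\sigma^{-4}\operatorname{Cov}(a^0\mid a^\tau).
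$$
The Brascamp–Lieb (1976) inequality implies that a density proportional to $e^{-V}$ on a convex set, with $\nabla^2V\succeq cI$ and $c>0$, has covariance at most $I/c$. Here $c=\kappa/\beta+\sigma^{-2}$, which gives the upper bound on $\nabla\phi_\omega$. The lower bound holds because a covariance is positive semidefinite.

The noise cancels in the difference of two solutions of (1). The upper bound on $\nabla\phi_\omega$ then shows that $|a^\tau-\tilde a^\tau|/(\sigma^2(\tau)+\beta/\kappa)$ is nondecreasing in $\tau$. This is the stated contraction. ∎

### C.3 Proof of Theorem 3.4

We first verify that the classical information inequalities hold without further regularity assumptions.

**Lemma C.1.** *Let $(\psi_\omega)$ be an invariant augmentation with every $\psi_\omega$ convex. Suppose $\mathbb E_a\nabla^2\psi_\omega(a)\preceq H(a)$ for a continuous field $H$. Put $\Psi=\psi/\beta$, $p_a=e^{-\Psi(a)}$ and $J=H/\beta$. Then the following hold for every $a\in\mathcal A$.*

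(i) *$\mathbb E_a\nabla\Psi=0$ and $\mathbb E_a[\nabla\Psi\nabla\Psi^\top]\preceq J(a)$.*

(ii) *For bounded measurable $f$, the map $a\mapsto\mathbb E_af$ is $C^1$, and for every $v$,*
$$
(v^\top\nabla\mathbb E_af)^2\le\operatorname{Var}_a(f)\,v^\top J(a)v.
$$

(iii) *If $a+v\in\mathcal A$, then*
$$
1-\int\sqrt{p_ap_{a+v}}\,d\nu\le\frac18\int_0^1v^\top J(a+tv)v\,dt.
$$

*Proof.* Let $\chi\ge0$ be smooth with compact support in the interior of $\mathcal A$. For each $\omega$, integration by parts gives
$$
\int\chi\,(\partial_v\Psi)^2p_a\,da=\int\chi\,(\partial_v^2\Psi)\,p_a\,da+\int(\partial_v^2\chi)\,p_a\,da.
$$
Integrate over $\omega$. The first two integrands are nonnegative. The last is absolutely integrable and contributes zero by (2). Hence $\mathbb E_a(\partial_v\Psi)^2\le v^\top J(a)v$ for almost every $a$. Fatou's lemma extends this to every $a\in\mathcal A$.

If $a_j\to a$, then $\sqrt{p_{a_j}}\to\sqrt{p_a}$ in $L^2(\nu)$, by pointwise convergence and equality of norms. The functions $\partial_v\Psi(a_j)\sqrt{p_{a_j}}$ are bounded in $L^2(\nu)$ and converge pointwise, so they converge weakly. Thus $a\mapsto\mathbb E_a[f\nabla\Psi]$ is continuous for bounded $f$.

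Fubini's theorem along segments now gives $\nabla\mathbb E_af=-\mathbb E_a[f\nabla\Psi]$. Taking $f=1$ completes (i), and Cauchy–Schwarz gives (ii).

The left side of (iii) equals $\frac12\|\sqrt{p_{a+v}}-\sqrt{p_a}\|_{L^2(\nu)}^2$. Integrate $\partial_v\sqrt p=-\frac12(\partial_v\Psi)\sqrt p$ along the segment, and apply Jensen's inequality and (i). ∎

The next lemma is the main lower bound. Its idea is that a small tolerance forces $\psi_\omega$ to be almost exactly quadratic along $\nabla g$, out to nearly $\sqrt{\log(1/\beta)}$ standard deviations. Convexity at that distance then forces large tangential curvature at typical points.

**Lemma C.2 (Logarithmic lower bound).** *Let $a_0$ be an interior point with $\nabla g(a_0)\ne0$. Let $v\perp\nabla g(a_0)$ be a unit vector, and put $q=|v^\top\nabla^2g(a_0)v|$. Then*
$$
\liminf_{\beta\to0}\frac{\varepsilon^*(M_\rho)}{\sqrt{\rho\beta\log(1/\beta)}}\ge q.
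$$

*Proof.* Assume $q>0$. Replacing $g$ by $-g$ leaves $M_\rho$ unchanged, so we may assume $v^\top\nabla^2g(a_0)v=q$. Put $\ell=\log(1/\beta)$.

Suppose the claim fails. Then, for some $\theta\in(0,1)$ and along a sequence $\beta\to0$, there are augmentations with tolerance $\theta q\sqrt{\rho\beta\ell}$. Fix $\theta_1\in(\theta,1)$ and $\zeta\in(0,1)$, and set
$$
X=\theta_1\sqrt\ell,\qquad t_0=\sqrt{\zeta/X},\qquad T=\ell^{1/4}.
$$
All error terms below are bounded uniformly over the values of $\omega$ under consideration.

**Step 1: Local coordinates.** For $|t|\le t_0$ and $-X\le x\le0$, put
$$
a(t,x)=a_0+t\Big(\frac{\beta}{\rho q^2}\Big)^{1/4}v+x\sqrt{\frac\beta\rho}\,\frac{\nabla g(a_0)}{|\nabla g(a_0)|^2}.
$$
These points lie within $O(\beta^{1/4})$ of $a_0$, so they belong to $\mathcal A$ for small $\beta$. Define
$$
U(t,x)=\sqrt{\rho/\beta}\,g(a(t,x)),\qquad \Psi(t,x)=\psi_\omega(a(t,x))/\beta.
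$$
Since $g\in C^2$, we have uniformly
$$
U_x=1+O(\beta^{1/4}),\qquad U_t(t,0)=t\,(1+o(1)). \tag{10}
$$
By (3), $\nabla^2\Psi=\nabla U\nabla U^\top+\Delta$ with $\Delta\succeq0$. At each point, with expectation taken under $P_{a(t,x)}$,
$$
\mathbb E\Delta_{tt}\le\theta\sqrt\ell,\qquad \mathbb E\Delta_{xx}=O(\sqrt{\beta\ell}),\qquad \mathbb E|\Delta_{tx}|=O(\beta^{1/4}\ell^{1/2}). \tag{11}
$$
The last bound follows from $\Delta_{tx}^2\le\Delta_{tt}\Delta_{xx}$ and Cauchy–Schwarz.

**Step 2: An upper bound on a second difference.** Let
$$
D=\Psi(t_0,0)+\Psi(-t_0,0)-2\Psi(0,0).
$$
Convexity gives $D\ge0$. Also $\mathbb E_{a_0}e^{-D/2}=\int\sqrt{p_{a(t_0,0)}\,p_{a(-t_0,0)}}\,d\nu$. Lemma C.1(iii) therefore gives
$$
1-\mathbb E_{a_0}e^{-D/2}\le\frac{t_0^2}{2}\big(\theta\sqrt\ell+O(t_0^2)\big)=\frac{\theta}{\theta_1}\cdot\frac\zeta2+o(1). \tag{12}
$$
We will contradict this by showing that $D\ge\zeta-o(1)$ with $P_{a_0}$-probability tending to one.

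**Step 3: A likely event.** Let $r(t,x)=e^{\Psi(0,0)-\Psi(t,x)}$, the density of $P_{a(t,x)}$ relative to $P_{a_0}$. Let $\mathcal E$ be the event on which
$$
t_0|\Psi_t(0,0)|\le T,\qquad |\Psi_x(0,0)|\le T, \tag{13}
$$
$$
\int_{-t_0}^{t_0}\big(r\,|\Delta_{tx}|\big)(t,0)\,dt\le\beta^{1/5}, \tag{14}
$$
$$
\int_0^X\big(r\,\Delta_{xx}\big)(\pm t_0,-s)\,ds\le\beta^{1/2}\ell^2\quad\text{for both signs}. \tag{15}
$$
The variables in (13) have bounded second moments by Lemma C.1(i). By (11) and a change of measure, the integrals in (14) and (15) have $P_{a_0}$-expectations $O(\beta^{1/4}\ell^{1/2})$ and $O(\beta^{1/2}\ell)$. Markov's inequality gives $P_{a_0}(\mathcal E)\to1$.

Fix $\omega\in\mathcal E$. If $D>\zeta$, the desired bound already holds, so assume $D\le\zeta$.

**Step 4: Slopes in the normal direction.** Convexity and (13) give
$$
\Psi(\pm t_0,0)-\Psi(0,0)=D-\big(\Psi(\mp t_0,0)-\Psi(0,0)\big)\le1+T.
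$$
By convexity again, $r(t,0)\ge e^{-1-T}$ for all $|t|\le t_0$. Thus (14) implies
$$
\int_{-t_0}^{t_0}|\Delta_{tx}(t,0)|\,dt\le e^{1+T}\beta^{1/5}=o(1/X).
$$
Integrating $\Psi_{tx}=U_tU_x+\Delta_{tx}$ and using (10), we find for both signs that
$$
\Psi_x(\pm t_0,0)-\Psi_x(0,0)=\frac{\zeta/2+o(1)}{X}. \tag{16}
$$

**Step 5: Almost no extra curvature along the normal segments.** Taylor's formula reads
$$
\Psi(t,-s)=\Psi(t,0)-s\Psi_x(t,0)+\int_0^s(s-s')\big(U_x^2+\Delta_{xx}\big)(t,-s')\,ds'. \tag{17}
$$
Fix $t\in\{t_0,-t_0\}$ and let $N(s)=\int_0^s\Delta_{xx}(t,-s')\,ds'$. Let $s_*$ be the largest $s\in[0,X]$ with $N(s)\le1$. For $s\le s_*$, Step 4 together with (10), (13) and (17) gives
$$
\Psi(t,-s)-\Psi(0,0)\le(1+T)+X(1+T)+\frac{X^2}{2}+X+o(1)=\Big(\frac{\theta_1^2}{2}+o(1)\Big)\ell.
$$
So $r(t,-s)\ge\beta^{\theta_1^2/2+o(1)}$ on this segment. Now (15) yields
$$
N(s_*)\le\beta^{(1-\theta_1^2)/2-o(1)}=o(1/X).
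$$
In particular $N(s_*)<1$, so continuity forces $s_*=X$. Hence $XN(X)=o(1)$.

**Step 6: Convexity at distance $X$.** By Step 5, (10) and (17),
$$
\Psi(\pm t_0,-X)=\Psi(\pm t_0,0)-X\Psi_x(\pm t_0,0)+\frac{X^2}2+o(1).
$$
On the middle segment we need only $\Delta_{xx}\ge0$, which gives
$$
\Psi(0,-X)\ge\Psi(0,0)-X\Psi_x(0,0)+\frac{X^2}2-o(1).
$$
Convexity along $x=-X$ and (16) now imply
$$
0\le\Psi(t_0,-X)+\Psi(-t_0,-X)-2\Psi(0,-X)\le D-\zeta+o(1).
$$

Thus $D\ge\zeta-o(1)$ on $\mathcal E$. Since $D\ge0$ everywhere, $\mathbb E_{a_0}e^{-D/2}\le e^{-\zeta/2}+o(1)$. Together with (12), this gives
$$
1-e^{-\zeta/2}\le\frac{\theta}{\theta_1}\cdot\frac\zeta2.
$$
This is false for small $\zeta$, because $\theta<\theta_1$. ∎

**Lemma C.3 (Dimensional lower bound).** *Let $m\ge2$ and $\rho=\beta=1$. Let $\mathcal A$ be the centered ball of radius $r$, where $r^2\le\sqrt m$, and let $g(a)=|a|^2/2-h$. Then $\varepsilon^*(M_1)\ge r^2/50$.*

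*Proof.* Suppose an augmentation has tolerance $\varepsilon\le r^2/50$. Lemma C.1 applies with $J(a)=aa^\top+\varepsilon I$.

Draw $a$ uniformly from the sphere of radius $r$, and draw $\omega\sim P_a$. Let $a'$ be a conditionally independent copy of $a$ given $\omega$. Put $\bar a=\mathbb E[a\mid\omega]$ and $V=\mathbb E|\bar a|^2$.

We first bound $V$. The uniform law on this sphere has Poincaré constant $r^2/(m-1)$ (Bakry et al., 2014). For unit tangent vectors $v$ we have $v^\top Jv=\varepsilon$. Lemma C.1(ii) therefore gives, for bounded $f$,
$$
\operatorname{Var}(\mathbb E_af)\le\vartheta\operatorname{Var}f,\qquad \vartheta=\frac{\varepsilon r^2}{m-1}\le\frac{m}{50(m-1)}\le\frac1{25}.
$$
Take $f=\bar a_i$. Then
$$
\operatorname{Var}f=\operatorname{Cov}(\mathbb E_af,\,a_i)\le\sqrt{\vartheta\operatorname{Var}f\,\operatorname{Var}a_i},
$$
so $\operatorname{Var}\bar a_i\le\vartheta\operatorname{Var}a_i$. Since $\mathbb E\bar a=0$, summing over $i$ gives $V\le\vartheta r^2$.

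Now consider
$$
Y=\big(\nabla\psi_\omega(a)-\nabla\psi_\omega(a')\big)^\top(a-a').
$$
Put $a_t=a'+t(a-a')$. The function $t\mapsto a_t^\top(a-a')$ is affine with slope $|a-a'|^2$. Hence (3) gives
$$
Y\ge\int_0^1\big(a_t^\top(a-a')\big)^2dt\ge\frac{|a-a'|^4}{12}.
$$
Since $\mathbb E|a-a'|^2=2(r^2-V)$, Jensen's inequality yields $\mathbb EY\ge(r^2-V)^2/3\ge0.3\,r^4$.

On the other hand, exchangeability and Lemma C.1(i) give $\mathbb EY=-2\,\mathbb E[\nabla\psi_\omega(a)^\top\bar a]$. By Cauchy–Schwarz,
$$
(\mathbb EY)^2\le4(r^2+m\varepsilon)V\le4r^4(\varepsilon r^2+2\varepsilon^2)\le0.0832\,r^8.
$$
This contradicts $(\mathbb EY)^2\ge0.09\,r^8$. ∎

**Proof of Theorem 3.4(a).**

*Lower bound.* Take a maximizing pair $(a,v)$ with $\nabla g(a)\ne0$. Approximate $a$ by interior points. At each one, project $v$ onto the orthogonal complement of the gradient and normalize it. Lemma C.2 and continuity show that the limit inferior is at least $B_\perp$.

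*Upper bound.* Fix $B_1>B_\perp$, and enlarge $B$ if necessary so that $B\ge B_1$. Consider the compact set of pairs $(a,v)$ with $|v|=1$ and $|v^\top\nabla^2g\,v|\ge B_1$. On this set, $(v^\top\nabla g)^2$ is bounded away from zero. So there is $C_1>0$ with
$$
\pm\nabla^2g\preceq B_1I+C_1\nabla g\nabla g^\top\quad\text{on }\mathcal A.
$$
Equivalently, with $b_1=B_1\sqrt{\rho/\beta}\le b$ and $c=C_1\sqrt{\beta/\rho}$,
$$
\pm\nabla^2u\preceq b_1I+c\,\nabla u\nabla u^\top. \tag{18}
$$

In (5), replace $x^2/2$ by the function $F_0$ with
$$
F_0(0)=F_0'(0)=0,\qquad F_0''(x)=1+\min\{2c|x|,1\},
$$
and take $\alpha=b_1F_0'(k+1)$. Note that $|F_0'(x)|\le2|x|$, and that $4c(k+1)\le1$ for small $\beta$. Invariance holds as before. Step 2 of Appendix C.2 now gives
$$
\frac{R_\omega}{\beta}\succeq(F_0''-1)\nabla u\nabla u^\top+F_0'\nabla^2u+(\alpha+4b\eta)I.
$$
There are two cases.

- If $2c|x|\le1$, then $c|F_0'|\le F_0''-1$. Also $b_1|F_0'|\le\alpha+2b\eta$, because $F_0''\le2$. So (18) gives $R_\omega\succeq0$.
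- If $2c|x|>1$, then $|x|\ge2(k+1)$, so $\eta\ge|x|/2$. Hence $b|F_0'|\le4b\eta$, and again $R_\omega\succeq0$.

The function $F_0(x)-x^2/2$ is even and nondecreasing in $|x|$, so Steps 3 and 4 of Appendix C.2 still apply. The only new contribution to (9) is at most
$$
\beta\,\mathbb E[F_0''-1]\,|\nabla u|^2\le2c\rho G^2=O(\sqrt\beta).
$$
The tolerance is therefore $\beta\alpha+O(\sqrt\beta)$. Since $k^2=\log(1/\beta)+O(1)$ and $F_0'(k+1)=(1+o(1))k$, it equals $(B_1+o(1))\sqrt{\rho\beta\log(1/\beta)}$. Letting $B_1\downarrow B_\perp$ finishes the proof. ∎

**Proof of Theorem 3.4(b).** Multiply actions by $\sqrt b$, replace $g$ by $u$, and divide energies by $\beta$. This shows that the supremum equals $B\sqrt{\rho\beta}\,E(m,\Gamma)$, where $E(m,\Gamma)$ is the supremum for $\rho=\beta=B=1$ and $G^2=\Gamma$. Since $\rho G^2=B\sqrt{\rho\beta}\,\Gamma$, we must prove
$$
E(m,\Gamma)\asymp\min\big\{\Gamma,\ \sqrt{m+\log(1+\Gamma)}\big\}.
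$$

*Upper bound.* Theorem 3.2 gives $E\le k+27\sqrt m$. The Gaussian family $\psi_y(a)=\Gamma|a-y|^2/2$ gives $E\le\Gamma$.

*Lower bound.* Lemma C.3 with $r^2=\min\{\Gamma,\sqrt m\}$ gives
$$
E(m,\Gamma)\ge\min\{\Gamma,\sqrt m\}/50. \tag{19}
$$

Next apply Lemma C.2 at the origin to $g(a)=a_1+a_2^2/2$ on $[-1,1]^2$, with $\rho=1$. Here $q=B=1$, $G^2=2$ and $\Gamma=2/\sqrt\beta$. Hence $E(2,\Gamma)\ge(1-o(1))\sqrt{2\log\Gamma}$ as $\Gamma\to\infty$.

We also have $E(m,\Gamma)\ge E(2,\Gamma)$. To see this, add unused action coordinates to a planar instance, and restrict any augmentation to a planar slice. Thus there is an absolute constant $\Gamma_0$ such that
$$
E(m,\Gamma)\ge\sqrt{\log(1+\Gamma)}\qquad\text{for }\Gamma\ge\Gamma_0. \tag{20}
$$

For $\Gamma\ge\Gamma_0$, the bounds (19) and (20) give $\min\{\Gamma,\sqrt{m+\log(1+\Gamma)}\}\le51E$. For $\Gamma<\Gamma_0$, this minimum is at most $\sqrt{1+\log(1+\Gamma_0)}\,\min\{\Gamma,\sqrt m\}$, so (19) suffices. ∎

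### C.4 Proof of Corollary 3.5

For $\omega=(y,\xi)\in\mathbb R^m\times\mathbb R^m$, let $\bar y$ be the projection of $y$ onto $\mathcal A$. Set
$$
\psi_\omega(a)=\frac\Lambda3|a-y|^3+\frac12\big|M(\bar y)^{1/2}a-\xi\big|^2.
$$
Integrating $e^{-\psi_\omega(a)/\beta}$ first in $\xi$ and then in $y$ gives a constant independent of $a$. So (2) holds for a multiple of Lebesgue measure.

Put $z=a-y$. The Hessian of the cubic term lies between $\Lambda|z|I$ and $2\Lambda|z|I$. Also $\|M(\bar y)-M(a)\|\le\Lambda|z|$, since projection is nonexpansive. Therefore
$$
M(a)\preceq\nabla^2\psi_\omega(a)\preceq M(a)+3\Lambda|z|I.
$$
Under $P_a$, the variable $z$ has density proportional to $e^{-\Lambda|z|^3/(3\beta)}$. Integration by parts gives $\Lambda\,\mathbb E|z|^3=m\beta$, and Jensen's inequality proves the upper bound.

For the lower bound, take $M(a)=\rho aa^\top$ on the ball of radius $r=(m\beta/\rho)^{1/4}$. Choose $\rho$ so that $2\rho r=\Lambda$. Then $M$ is $\Lambda$-Lipschitz. Lemma C.3 and the rescaling above give
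$$
\varepsilon^*(M)\ge\frac{\sqrt{\rho\beta m}}{50}=\frac{(\Lambda^2m\beta)^{1/3}}{50\cdot4^{1/3}}\ge\frac{(\Lambda^2m\beta)^{1/3}}{80}.
$$
∎

### C.5 Proof of Theorem 3.6

Define $\mathcal T:L^2(P)\to L^2(\pi_\lambda)$ by $\mathcal Tf(a)=\mathbb E_af$. For bounded $f$, Lemma C.1(ii) with $v=H^{-1}\nabla\mathcal Tf$ gives
$$
\beta\,(\nabla\mathcal Tf)^\top H^{-1}\nabla\mathcal Tf\le\operatorname{Var}_af.
$$
By (8) and the law of total variance,
$$
\operatorname{Var}(\mathcal Tf)\le C\big(\operatorname{Var}f-\operatorname{Var}(\mathcal Tf)\big).
$$
Bounded functions are dense in $L^2(P)$. So the transition operator $\mathcal T\mathcal T^*$ of Algorithm 1 has norm at most $C/(1+C)$ on mean-zero functions.

Put $f_n=\pi_{(n)}/\pi_\lambda$ and $A=\exp((\max\mathcal L-\min\mathcal L)/\beta)$. The uniform start gives $A^{-1}\le f_0\le A$, and hence $\operatorname{Var}f_0\le A$. The transition operator is self-adjoint and Markov, so $f_n=(\mathcal T\mathcal T^*)^nf_0\ge A^{-1}$. Using $-\log f_n\le1/f_n-1$ and $\mathbb E_{\pi_\lambda}f_n=1$, we obtain
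$$
D_{\mathrm{KL}}(\pi_\lambda\|\pi_{(n)})\le\mathbb E_{\pi_\lambda}\frac{(f_n-1)^2}{f_n}\le A^2\Big(\frac C{1+C}\Big)^{2n}\le A^2e^{-2n/(1+C)}.
$$

Finally, couple the exact and approximate chains until they first disagree. Each step causes a disagreement with probability at most $\delta$, which gives the bound $n\delta$. ∎
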